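# A Short Proof of Near-Optimal Task Selection for Meta-Learning with the Data Processing Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the performance guarantee of Chen, Zhang, and Low (2022) for active task selection in meta-learning. Their main theorem states that greedily maximizing the mutual information between latent task vectors attains at least $(1-1/e)(\mathrm{OPT}-C_0)$, where $C_0$ is the entropy of the meta-parameters. The original proof combines submodularity, approximate monotonicity, and a weighted sum over the greedy rounds. We replace all three with one use of the data processing inequality, which gives $\mathrm{OPT}\le C_0$. The guarantee therefore holds for every set of tasks, however it is selected. Like the original, our proof needs one conditional entropy to be nonnegative. This is automatic for Shannon entropy. For differential entropy, we show that the theorem is false without it.

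## 1 Introduction

A meta-learner uses data from many tasks to infer meta-parameters $\Theta$ that the tasks share. When it can afford the data of only $k$ tasks, it must decide which ones to acquire. For this problem of *active task selection*, Chen *et al.* (2022) have proposed to score a set of tasks by the *mutual information between latent task vectors* (MILT) inside and outside the set. Their Theorem 1 bounds the score of a greedily selected set from below by $(1-1/e)(\mathrm{OPT}-C_0)$, where OPT is the best score of $k$ tasks and $C_0=H(\Theta)$.

The form of this bound suggests following the greedy algorithm round by round, as the original proof does. We instead compare OPT with $C_0$. Two disjoint sets of tasks depend on each other only through $\Theta$, so they cannot share more information than $\Theta$ contains. The claimed lower bound is thus at most zero, while mutual information is at least zero. This proves the theorem and also shows that it does not distinguish greedy selection from any other rule.

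This paper makes three contributions: (a) We prove the theorem, for all sets of tasks at once, by a single chain of inequalities (Sec. 3.1); (b) We verify that this proof assumes no more than the original one (Sec. 3.2); (c) We give counterexamples showing that the entropy conventions of the two proofs cannot be dropped (Sec. 4). The proof in (a) does not depend on (b) or (c).

## 2 Background and Notations

We work in the model of Chen *et al.* (2022), which is built on the implicit processes of Ma *et al.* (2019).

**Definition 1 (Task model).** *Let $T$ be a finite set of candidate tasks. The meta-parameters $\Theta\sim p(\theta)$ and the latent task vectors $\mathcal Z_t\sim\mathcal N(0,\mathbf I)$, $t\in T$, are drawn independently. At a fixed input $\mathbf x$, task $t$ outputs $g_\Theta(\mathbf x,\mathcal Z_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where the generator $g$ is arbitrary.*

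Before selection, each task $t$ reveals a *sample dataset* with inputs $X_t^s$ and outputs $\mathbf y_t^s$. Its remaining outputs $\mathcal Y_t^r$ stay hidden. By Bayes' rule, the belief at selection time is

$$
p(\theta,\mathbf z_T\mid \mathbf y_T^s)\ \propto\ p(\theta)\prod_{t\in T}p(\mathbf z_t)\,p(\mathbf y_t^s\mid\theta,\mathbf z_t).\tag{1}
$$

Our proof uses only the product form of (1), so it covers classification likelihoods as well.

**Notations.** For $A\subseteq T$, write $\overline A\triangleq T\setminus A$ and $\mathcal Z_A\triangleq(\mathcal Z_t)_{t\in A}$. As in Chen *et al.* (2022, footnote 5), conditioning on the sample datasets is left implicit, so entropies and mutual informations are computed under (1). In particular, the *prior* entropy $H(\Theta)$ is the entropy before any latent task vector is given. The symbol $H$ denotes Shannon entropy for discrete variables and differential entropy for continuous ones. We take $H(\Theta)$ to be finite, so that the guarantee compares real numbers. Logarithms are natural.

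The main proof uses three elementary facts (Cover and Thomas, 2006, Chapters 2 and 8):

- Mutual information and conditional mutual information are nonnegative, and $I(U;V\mid W)=0$ if $U$ and $V$ are independent given $W$.
- The chain rule holds: $I(U,W;V)=I(W;V)+I(U;V\mid W)$.
- $I(W;V)=H(W)-H(W\mid V)$ whenever $H(W)$ is finite.

## 3 Active Task Selection

**Problem Definition.** For a budget $1\le k\le|T|$, let

$$
\mathrm{MILT}(A)\triangleq I(\mathcal Z_A;\mathcal Z_{\overline A}),\qquad
A^\star\in\arg\max_{A\subseteq T,\,|A|=k}\mathrm{MILT}(A),\qquad
\mathrm{OPT}\triangleq\mathrm{MILT}(A^\star).
$$

The aim is to find $k$ tasks whose score is close to OPT.

### 3.1 Guarantee for the MILT Criterion

**Algorithm I (Greedy selection; Chen *et al.*, 2022).** *Beginning with $A=\emptyset$, repeat $k$ times: add to $A$ a task $t\notin A$ that maximizes $\mathrm{MILT}(A\cup\{t\})-\mathrm{MILT}(A)$.*

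The original analysis treats the conditional entropy of $\Theta$ as nonnegative. The instance of this that it uses (Sec. 3.2) is

$$
H(\Theta\mid\mathcal Z_{\overline{A^\star}})\ge0.\tag{2}
$$

Inequality (2) always holds for discrete $\Theta$, such as finite-precision weights or a belief supported on finitely many particles. For continuous $\Theta$ it is a tacit hypothesis of the original theorem, which we make explicit.

**Theorem 1 (Guarantee for every set).** *Let $C_0\triangleq H(\Theta)$, where $\Theta$ is discrete, or is continuous and satisfies (2). Then $\mathrm{OPT}\le C_0$. Consequently, every $A\subseteq T$, and in particular the output of Algorithm I, satisfies*

$$
\mathrm{MILT}(A)\ \ge\ (1-1/e)(\mathrm{OPT}-C_0).\tag{3}
$$

The proof, written out in Appendix A.1, is the chain

$$
\mathrm{OPT}=I(\mathcal Z_{A^\star};\mathcal Z_{\overline{A^\star}})\ \le\ I(\Theta;\mathcal Z_{\overline{A^\star}})\ \le\ H(\Theta)
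$$

together with $\mathrm{MILT}(A)\ge0$. The first inequality is data processing and the second is (2). For the output of Algorithm I, (3) is Theorem 1 of Chen *et al.* (2022), with the same factor and the same constant.

### 3.2 Comparison with the Original Proof

The original proof (Chen *et al.*, 2022, Appendix D.1) has three stages. It first quotes the submodularity of MILT (their Lemma 1). It then derives, in seven steps, that enlarging a set lowers MILT by at most $C_0$ (their Lemma 2). Finally, it obtains one inequality per greedy round and sums these with geometric weights. Our whole argument is shorter than the second stage alone, and it uses neither lemma nor any property of the algorithm.

It also needs no additional assumption. Their Lemma 2 uses the same conditional independence given $\Theta$. Moreover, the second inequality in its proof is

$$
H(\mathcal Z_{\mathcal B}\mid\mathcal Z_{\overline{A\cup\mathcal B}})\ \le\ H(\mathcal Z_{\mathcal B},\Theta\mid\mathcal Z_{\overline{A\cup\mathcal B}}),\qquad \mathcal B\subseteq\overline A .
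$$

By the chain rule, the right side minus the left side equals $H(\Theta\mid\mathcal Z_{\overline A})$. Their equation (12) applies the lemma with $A=A^\star$, where this step is exactly (2).

The same proof gives their Theorem 2, the guarantee for the criterion $\mathrm{MIRD}(A)\triangleq I(\mathcal Y_A^r;\mathcal Y^r_{\overline A})$. Given $\Theta$, each $\mathcal Y_t^r$ is a function of $\mathcal Z_t$ and its own noise, so these outputs are also conditionally independent across tasks. It suffices to replace $\mathcal Z$ with $\mathcal Y^r$ throughout, including in (2).

## 4 Counterexamples and Discussion

One may ask whether another proof could establish (3) for Algorithm I without (2), or with $C_0$ computed before the sample datasets are seen. Neither is possible.

**Proposition 1 (Limits of the guarantee).** *In the model of Definition 1, the output of Algorithm I can violate (3) in each of the following cases:*

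*(a) $\Theta$ is Gaussian and the left side of (2) equals $-\delta$, for any prescribed $\delta>0$;*

*(b) $\Theta$ is Gaussian and (2) is replaced with the requirement $C_0>0$;*

*(c) $\Theta$ is discrete and $C_0$ is replaced with the entropy of $p(\theta)$, while MILT is still computed under (1).*

Appendix A.2 gives the constructions. Part (a) shows that the threshold zero in (2) is sharp. Part (b) shows that a positive differential entropy $H(\Theta)$ is not enough. Part (c) shows that both sides of (3) must refer to the same belief.

The failure in (c) concerns particular realizations of the data. For discrete $\Theta$, the average of $C_0$ over the sample outputs is at most the entropy of $p(\theta)$, since conditioning reduces entropy on average. Hence (3) does hold with the latter constant once the scores are averaged over the sample outputs.

## 5 Related Work

The closest work is that of Chen *et al.* (2022), to whom the model, criterion, algorithm, and guarantee are due. Their proof follows the greedy analysis of Nemhauser *et al.* (1978), as adapted by Krause *et al.* (2008) to approximately monotonic mutual information in Gaussian processes. The works of Iyer *et al.* (2021) and Iyer (2026) have used approximate monotonicity in a similar way for general submodular information between a set and its complement. Those results have different error terms, and our observation makes no claim about them. Krause and Guestrin (2005) have shown that, for discrete variables that are independent given $\Theta$, the different criterion $I(\Theta;\mathcal Z_A)$ is monotonic and submodular. Greedy selection under it attains the factor $1-1/e$ with no additive loss.

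The inequality behind our proof is classical: two variables share at most as much information as the entropy of any discrete variable that makes them conditionally independent. It is familiar from the theory of common information (Wyner, 1975). Our contribution is to notice that it already implies the guarantee for MILT. We know of no earlier statement of this, and of no other proof of the guarantee besides the original. The examples for Proposition 1(b) and (c) realize the cut function of a star within the task model. Stars are standard bad instances for greedy non-monotonic maximization (see, e.g., Dutta *et al.*, 2026).

## 6 Conclusion

This paper derives the performance guarantee for MILT from the data processing inequality. The proof shows that the additive constant is at least the optimum, so the guarantee holds for any selection rule. This does not bear on the empirical advantage of greedy selection reported by Chen *et al.* (2022). Explaining that advantage would require an error term smaller than OPT, which is a natural subject for future work.

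## A Proofs

### A.1 Proof of Theorem 1

Let $U\triangleq\mathcal Z_{A^\star}$ and $V\triangleq\mathcal Z_{\overline{A^\star}}$. For fixed $\theta$, (1) is a product over tasks, so $I(U;V\mid\Theta)=0$. Therefore,

$$
\mathrm{OPT}=I(U;V)\ \le\ I(U,\Theta;V)\ =\ I(\Theta;V)\ =\ H(\Theta)-H(\Theta\mid V)\ \le\ C_0 .
$$

The first inequality is the chain rule with $I(\Theta;V\mid U)\ge0$. The equality after it is the chain rule with $I(U;V\mid\Theta)=0$. The last inequality is (2). Since mutual information is nonnegative, every $A\subseteq T$ satisfies

$$
\mathrm{MILT}(A)\ \ge\ 0\ \ge\ (1-1/e)(\mathrm{OPT}-C_0).\qquad\square
$$

### A.2 Proof of Proposition 1

**Part (a).** Take $g\equiv0$ and a scalar Gaussian $\Theta$ of variance $e^{-2\delta}/(2\pi e)$. Under (1), $\Theta$ and all latent task vectors are independent. So $\mathrm{MILT}\equiv0$, and both $C_0$ and the left side of (2) equal $-\delta$. Then (3) reads $0\ge(1-1/e)\delta$, which is false.

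**Construction for (b) and (c).** Let $T=\{0,1,2\}$, $k=2$, and $\sigma=1$. For $\theta,\mathbf x,\mathbf z\in\mathbb R^2$ and a scale $\lambda>0$, set

$$
g_\theta(\mathbf x,\mathbf z)=\mathbf x^\top(\theta/\lambda+\mathbf z),\qquad X_0^s=\{\mathbf e_1,\mathbf e_2\},\quad X_1^s=\{\mathbf e_1\},\quad X_2^s=\{\mathbf e_2\},
$$

where $\mathbf e_1,\mathbf e_2$ are the standard basis vectors. Let $\Theta_1,\Theta_2$ be i.i.d. under $p(\theta)$, and let all four sample outputs equal the same number $y$.

Write $\mathcal Z_{t,j}$ for coordinate $j$ of $\mathcal Z_t$. Under (1), the four blocks

$$
(\Theta_1,\mathcal Z_{0,1},\mathcal Z_{1,1}),\qquad(\Theta_2,\mathcal Z_{0,2},\mathcal Z_{2,2}),\qquad\mathcal Z_{1,2},\qquad\mathcal Z_{2,1}
$$

are independent, and the first two have the same law. Let $c\triangleq I(\mathcal Z_{0,1};\mathcal Z_{1,1})$. Mutual information adds over independent blocks, so for $j=1,2$,

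$$
\mathrm{MILT}(\{0\})=\mathrm{MILT}(\{1,2\})=2c,\qquad \mathrm{MILT}(\{j\})=\mathrm{MILT}(\{0,j\})=c .
$$

If $0<c<\infty$, Algorithm I selects task $0$ first and ends with score $c$, whereas $\mathrm{OPT}=2c$. Thus (3) fails whenever

$$
C_0<\frac{e-2}{e-1}\,c.\tag{4}
$$

**Part (b).** Let $\Theta_j\sim\mathcal N(0,\lambda^2)$. Under (1), the triple $(\Theta_1/\lambda,\mathcal Z_{0,1},\mathcal Z_{1,1})$ has density at $(u,v,w)$ proportional to

$$
\exp\!\Big(-\tfrac12\big[u^2+v^2+w^2+(y-u-v)^2+(y-u-w)^2\big]\Big).
$$

It is therefore Gaussian with covariance

$$
\begin{pmatrix}3&1&1\\1&2&0\\1&0&2\end{pmatrix}^{-1}=\frac18\begin{pmatrix}4&-2&-2\\-2&5&1\\-2&1&5\end{pmatrix}.
$$

The last two coordinates have correlation $1/5$, so $c=\frac12\log(25/24)$ for every $\lambda$. Each $\Theta_j$ has variance $\lambda^2/2$, so $C_0=\log(\pi e\lambda^2)$. This takes every real value as $\lambda$ varies, including positive values that satisfy (4).

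**Part (c).** Let $\lambda=1$, $\Theta_j\sim\mathrm{Bernoulli}(q)$ with $0<q<1$, and $y=\frac12+\log\frac{1-q}{q}$. Given $\Theta_1$ alone, the two outputs at $\mathbf e_1$ are independent $\mathcal N(\Theta_1,2)$ variables. Their likelihood ratio for $\Theta_1=1$ against $\Theta_1=0$ is $e^{y-1/2}=(1-q)/q$. Hence $\Theta_1$ is uniform on $\{0,1\}$ under (1).

Given $\Theta_1$ and the data, $\mathcal Z_{0,1}-y/2$ and $\mathcal Z_{1,1}-y/2$ are independent $\mathcal N(-\Theta_1/2,\,1/2)$ variables. Their joint law under (1) therefore does not depend on $q$, and neither does $c$. Their covariance is $\mathrm{Var}(\Theta_1/2)=1/16$, so $c>0$. Data processing gives $c\le H(\Theta_1)=\log2$. As $q\to0$, the entropy of $p(\theta)$ tends to zero. Used in place of $C_0$, it satisfies (4) for all sufficiently small $q$. $\square$
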